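\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
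\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Removing the Gram determinant from\\ the cost of the quantum DPP sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\sfX$ be an $n\times r$ matrix with independent columns of unit norm. Fanuel and Bardenet (2025) showed that a quantum computer can sample the associated projection determinantal point process (DPP) without orthogonalizing $\sfX$. Their sampler estimates $a=\det\sfX^\top\sfX$ classically and then applies $\bigO(r/\sqrt a)$ Clifford loaders, a number that can be exponential in $r$ even for well-conditioned matrices. We give an exact sampler that applies an expected $\bigO(r\log r/\sigma)$ loaders, where $\sigma$ is the smallest singular value of $\sfX$. The same count is also $\bigO(r/\sqrt a)$ on every input, and neither $a$ nor $\sigma$ has to be estimated. The sampler transfers fermions from a reservoir of $2r$ qubits to the column space. It prepares the subspace state itself, with $\tO(n+\nnz(\sfX)/\sigma)$ gates and classical operations. We then show that $\Omega(r/\sigma)$ calls are necessary when the loaders are black boxes, and that this bound is attained if $\sigma$ is known and the loaders can be addressed in superposition. Finally, for spanning trees we remove the dependence on $\sigma$: for any connected weighted graph with $n$ edges, the coherent superposition of its spanning trees can be prepared exactly with an expected $\tO(n)$ gates.
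\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Determinantal point processes, free fermions, state preparation, spanning trees.}

\tableofcontents

\section{Introduction}

A matrix $X\in\R^{n\times r}$ of rank $r$ defines a random $r$-element subset $Y$ of $\{1,\dots,n\}$ through
\begin{equation}\label{eq:dpp}
  \mathbb{P}(Y=\mathtt C)=\frac{(\det X_{\mathtt C:})^2}{\det X^\top X},
\end{equation}
where $X_{\mathtt C:}$ collects the rows indexed by $\mathtt C$. This law depends only on the column space $V=\im X$. It is the projection determinantal point process $\mathrm{DPP}(\Pi_V)$, whose kernel $\Pi_V$ is the orthogonal projector onto $V$. Weighted spanning trees of a graph and volume sampling for linear regression are two standard instances. The same law is obtained by measuring $n$ qubits in the \emph{subspace state}, or Slater determinant,
\begin{equation}\label{eq:state}
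  \ket V=\frac{1}{\sqrt{\det X^\top X}}\sum_{|\mathtt C|=r}\det X_{\mathtt C:}\,\ket{\mathtt C}.
\end{equation}

The classical sampler of \citet{HKPV} and the quantum circuits of \citet{KP} and \citet{BFF} start from an orthonormal basis of $V$. Such a basis takes $\bigO(nr^2)$ operations to compute, or $\tO(nr^{\omega-1})$ if $r\times r$ matrices can be multiplied in time $\bigO(r^\omega)$. Other classical samplers run in time $\tO(\nnz(X)+r^4)$ \citep{DCMW} or, approximately, in time $\tO(nr^{\omega-1})$ \citep{ALV}.

\citet{FB} proposed to skip orthogonalization. They rescale the columns of $X$ to unit norm, which gives a matrix $\sfX$, and apply one Clifford loader per column to the vacuum. The result has overlap $\sqrt a$ with $\ket V$, where
\[
  a=\det\sfX^\top\sfX .
\]
Amplitude amplification, tuned with a classical estimate of $a$ (their Theorem~3.2), then gives an exact sampler with $\bigO(r/\sqrt a)$ loaders and depth $\bigO(r\log n/\sqrt a)$. However, $a$ is a product of $r$ eigenvalues. A constant correlation within each of $r/2$ pairs of columns is enough to make it exponentially small. In this paper, we show that the cost need only depend on the smallest of these eigenvalues.

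\subsection{Contributions}

Write $\sigma\in(0,1]$ for the smallest singular value of $\sfX$, and set
\begin{equation}\label{eq:Lambda}
  \Lambda=\log\Big(2+\min\big\{r,\ \log(4\sigma^2/a)\big\}\Big)\le\log(2+r).
\end{equation}
The inner logarithm is nonnegative by Lemma~\ref{lem:first}.

\paragraph{An exact sampler with cost linear in $1/\sigma$.}
Our main result, Theorem~\ref{thm:main}, is an algorithm that prepares $\ket V$ exactly, with the following expected costs.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc}
 & \citet{FB} & Theorem~\ref{thm:main}\\ \hline
preprocessing & normalize, estimate $a$ & normalize\\
loaders & $\bigO(r/\sqrt a)$ & $\bigO(r\Lambda/\sigma)$\\
gates & $\bigO(nr/\sqrt a)$ & $\bigO(nr\Lambda/\sigma)$\\
depth & $\bigO(r\log n/\sqrt a)$ & $\bigO(r\Lambda\log n/\sigma)$\\
extra qubits & $\bigO(\log n)$ & $2r$
\end{tabular}
\end{center}
We always have $\Lambda/\sigma\le2/\sqrt a$, and the gap can be exponential in $r$ (Example~\ref{ex:wheel}). The price is a larger auxiliary register, which is measured during the computation. A sparse implementation uses $\tO(n+\nnz(X)/\sigma)$ gates and classical operations, so that well-conditioned inputs are handled in nearly linear time. For very small $\sigma$, orthogonalizing can still be cheaper, and we claim no lower bound for classical samplers.

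\paragraph{A lower bound on the number of loaders.}
Theorem~\ref{thm:lower} shows that any sampler that sees $\sfX$ only through its loaders needs $\Omega(r/\sigma)$ calls, even if it is only approximate. Our algorithm is thus optimal in this model up to the factor $\Lambda$. Proposition~\ref{prop:coherent} removes that factor when $\sigma$ is given and the column index may be in superposition.

\paragraph{Spanning tree states in nearly linear time.}
Random spanning trees can be sampled approximately in nearly linear classical time \citep{ALOVV}, and faster on dense graphs with quantum access to the input \citep{AGJL}. These algorithms do not prepare the coherent superposition of the trees. For that task, on a graph with $n$ edges and $r+1$ nodes, \citet{HTT} recently achieved $\tO(\sqrt{nr})$ queries. They report an unoptimized time bound of $\tO(r^2)$ with a quantum-accessible memory, and leave its improvement open. Theorem~\ref{thm:trees} gives an exact preparation with $\tO(n)$ gates, for arbitrary positive weights and without such a memory. We read the whole graph, so we do not improve their query bound. On sparse graphs, however, the time drops from quadratic to nearly linear.

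\paragraph{Origin of the techniques.}
Preparing free-fermion states by repeated contact with a bath is an established idea; see \citet{Zhan} and \citet{DLW}. The recent preprint \citep{Bath} also exploits the fact that a full or empty bath lets unknown orbitals evolve in parallel. These works concern ground states of a given Hamiltonian. We use the random number of Grover iterations of \citet{BBHT}, acting on all singular subspaces at once as in \citet{GSLW}. Our elementary circuit is a unitary dilation of a Kaczmarz sweep \citep{SV}, and the scaling $r/\sigma$ is familiar from accelerated coordinate descent for linear systems \citep{LS}. The main new ingredient is Proposition~\ref{prop:word}. It gives a random ordering of the columns, with repetitions and of length at most $2r$, that loses nothing to the dimension or to the largest singular value. The lower bound uses the adversary method of \citet{Amb}, and our treatment of graphs uses the cycle basis from the Laplacian solver of \citet{KOSZ}.

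\subsection{Notations}

It is convenient to allow redundant columns. From now on, $\sfX\in\R^{n\times p}$ has unit-norm columns $\sfx_1,\dots,\sfx_p$ and known rank $r\ge1$, and $V=\im\sfX$. We let $\sigma$ be the minimum of $1$ and the smallest nonzero singular value of $\sfX$. The setting above is $p=r$. When $p>r$, we put $\Lambda=\log(2+r)$.

Logarithms are natural, $\nnz$ counts nonzero entries, $\preceq$ is the positive semidefinite order, and $\tO$ hides powers of $\log(n+p)$. We count arbitrary one- and two-qubit gates and single-qubit measurements, under classical control and without connectivity constraints. Classical arithmetic on real numbers, including the computation of rotation angles, has unit cost. Exactness always refers to this model, and states are identified up to a global phase.

\section{Filling a subspace from a reservoir}\label{sec:fill}

The state $\ket V$ is the only way to place $r$ fermions in the $r$-dimensional space $V$. We will therefore move particles into $V$, and nowhere else, until we have counted $r$ of them.

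\subsection{CAR algebra and Clifford loaders}

On $d$ qubits, let $c_1,\dots,c_d$ be the Jordan--Wigner annihilation operators. Thus $c_i$ acts as $\ket0\bra1$ on qubit $i$ and as $\Diag(1,-1)$ on each earlier qubit. The vacuum is $\ket\emptyset=\ket{0\dots0}$, and $N_i=c_i^*c_i$ is the occupation number of mode $i$. For $v\in\R^d$, write $c(v)=\sum_iv_ic_i$ and let $c^*(v)$ be its adjoint. The canonical anticommutation relations (CAR) read
\[
  c(u)c(v)+c(v)c(u)=0,\qquad c(u)c^*(v)+c^*(v)c(u)=(u^\top v)\,\Id .
\]
The Hermitian operator $\Cl(v)=c(v)+c^*(v)$ is linear in $v$ and squares to $\|v\|^2\Id$. For a unit vector, it is the \emph{Clifford loader} of $v$. It has a circuit with $\bigO(d)$ gates and depth $\bigO(\log d)$, which is found in $\bigO(d)$ operations \citep{KP}; see also \citet[Remark~2.1]{FB}.

For a subspace $E\subseteq\R^d$, let $\F_s(E)$ be the complex span of the vectors $c^*(v_1)\cdots c^*(v_s)\ket\emptyset$ with $v_1,\dots,v_s\in E$. By antisymmetry, $\F_{\dim E}(E)$ is a line, and we denote its unit vector by $\ket E$. Expanding the product in the computational basis gives \eqref{eq:state}.

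Each orthogonal $d\times d$ matrix $W$ defines a unitary operator $\Gamma(W)$ by
\begin{equation}\label{eq:Gamma}
  \Gamma(W)\ket\emptyset=\ket\emptyset,\qquad \Gamma(W)\,c^*(v)\,\Gamma(W)^*=c^*(Wv).
\end{equation}
We have $\Gamma(WW')=\Gamma(W)\Gamma(W')$ and $\Gamma(W)\F_s(E)=\F_s(WE)$.

\subsection{Swaps and sweeps}

Take $d=n+2p$. The first $n$ modes form the \emph{system} and the last $2p$ the \emph{reservoir}. Accordingly, $\R^d=\R^n\oplus\R^{2p}$, and $b_1,\dots,b_{2p}$ denotes the standard basis of the second summand. The \emph{swap}
\[
  S_{j,t}=I-(\sfx_j-b_t)(\sfx_j-b_t)^\top
\]
exchanges $\sfx_j$ and $b_t$, and fixes every vector orthogonal to both. The unitary $\Gamma(S_{j,t})$ consists of two Clifford loaders and some phase gates; see Lemma~\ref{lem:circuits}. To a \emph{word} $w=(j_1,\dots,j_m)$ of column indices with $m\le2p$, we associate the \emph{sweep}
\[
  U_w=S_{j_m,m}\cdots S_{j_1,1}.
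\]
We also use the reflection $J=I_n\oplus(-I_{2p})$, for which $\Gamma(J)$ is one layer of single-qubit gates. A product of swaps and copies of $J$ is called \emph{admissible}. Every admissible matrix, as well as its transpose, preserves
\[
  \mathcal H=V\oplus\R^{2p}.
\]

For $v\in V$, decompose $U_w(v,0)=(P_wv,Z_wv)$. The operator
\begin{equation}\label{eq:M}
  M_w=Z_w^\top Z_w=I-P_w^\top P_w\qquad\text{on }V
\end{equation}
measures how strongly the sweep couples each direction of $V$ to the reservoir.

\subsection{Counting the missing particles}

Given an admissible $W$, the procedure $\textsc{Round}(W)$ sets all reservoir qubits to $1$, applies $\Gamma(W)$, measures the reservoir, and returns the number of zeros observed. The system is never measured. We say that it has $h$ \emph{holes} when its state belongs to $\F_{r-h}(V)$. The vacuum has $r$ holes, and the only state with no hole is $\ket V$.

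\begin{lemma}[Effect of a round]\label{lem:round}
Let the system be in a unit state $\psi$ with $h$ holes. If $\textsc{Round}(W)$ returns $\ell$, the system is left with $h'=h-\ell$ holes. Moreover, there is a positive semidefinite operator $D_\psi$ on $V$, of trace $h$ and independent of $W$, such that
\[
  \E\,h'=\tr\big(D_\psi P^\top P\big),\qquad\text{where }P=\Pi_VW|_V .
\]
\end{lemma}

In particular, the number of holes is known at all times and never increases.

\begin{proof}
The state $\Psi=\psi\otimes\ket{1\dots1}$ belongs to $\F_{r-h+2p}(\mathcal H)$, and so does $\Gamma(W)\Psi$. This space is the direct sum, over subsets $\mathtt S$ of the reservoir, of the spaces $\F_{r-h+2p-|\mathtt S|}(V)\otimes\ket{\mathtt S}$. The first claim follows.

Let $q_1,\dots,q_r$ be an orthonormal basis of $V$. The operator
\[
  \sum_ic(q_i)c^*(q_i)=r\,\Id-\sum_ic^*(q_i)c(q_i)
\]
acts on $\F_s(V)$ as multiplication by $r-s$, so it counts holes. Define the symmetric operator $D_\psi$ by the quadratic form $v^\top D_\psi v=\|c^*(v)\psi\|^2$ on $V$. It is positive semidefinite with trace $h$. Since the reservoir is full, $c^*(b_t)\Psi=0$ for all $t$. Together with \eqref{eq:Gamma} and $W^\top q_i\in\mathcal H$, this gives
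\[
  \E\,h'=\sum_i\|c^*(q_i)\Gamma(W)\Psi\|^2=\sum_i\|c^*(W^\top q_i)\Psi\|^2=\sum_i\|c^*(P^\top q_i)\psi\|^2 .
\]
The last sum equals $\tr(PD_\psi P^\top)$.
\end{proof}

The determinant $a$ appears naturally if we sweep once through the columns in their given order.

\begin{lemma}[The first round]\label{lem:first}
Assume $p=r$, and let $h_1$ be the number of holes after $\textsc{Round}(U_{(1,\dots,r)})$ is applied to the vacuum. Then $a\le4\sigma^2$ and
\[
  \E\,h_1\le1+\log(4\sigma^2/a).
\]
\end{lemma}

\begin{proof}
Let $w=(1,\dots,r)$ and write $G=\sfX^\top\sfX=I+L+L^\top$, with $L$ strictly lower triangular. Discard the $r$ unused reservoir coordinates. For $v\in V$, the vector $z=Z_wv$ satisfies $z_t=\sfx_t^\top(v-\sum_{s<t}z_s\sfx_s)$, that is,
\begin{equation}\label{eq:triangular}
  (I+L)Z_wv=\sfX^\top v .
\end{equation}
Since $\det(I+L)=1$, we get $\det M_w=\det(Z_wZ_w^\top)=\det G=a$. Furthermore,
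\[
  \|z\|\,\|\sfX^\top v\|\ge z^\top(I+L)z=\tfrac12z^\top(I+G)z\ge\tfrac12\|z\|^2 ,
\]
so that $\|Z_wv\|\le2\|\sfX^\top v\|$. The eigenvalues $0<\mu_1\le\dots\le\mu_r\le1$ of $M_w$ thus satisfy $a\le\mu_1\le4\sigma^2$. For the vacuum, $D_\psi=I$, and Lemma~\ref{lem:round} yields
\[
  \E\,h_1=\sum_{i}(1-\mu_i)\le1+\sum_{i\ge2}\log(1/\mu_i)=1+\log(\mu_1/a). \qedhere
\]
\end{proof}

Even when $a$ is tiny, the first round therefore leaves at most $\bigO(1+\log(1/a))$ holes on average. We keep the particles that are already in place and fill the remaining holes.

\section{Amplitude amplification in the one-particle space}\label{sec:amplify}

We first construct sweeps that couple every direction of $V$ to the reservoir with amplitude of order at least $\sigma$, in an average sense. We then amplify all these couplings simultaneously.

\subsection{A random word of linear length}

\begin{definition}[Thinning word]\label{def:word}
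Start with the empty word and the active set $\mathtt A=\{1,\dots,p\}$. While $\mathtt A$ is not empty, append a uniformly chosen $j\in\mathtt A$ to the word, and then remove $j$ from $\mathtt A$ with probability $1/2$. We denote by $\nu$ the law of the resulting word, conditioned on its length $m$ being at most $2p$.
\end{definition}

The event $m\le2p$ occurs when $2p$ fair coins show at least $p$ heads, so its probability is at least $1/2$. Hence $\nu$ can be sampled in expected time $\bigO(p)$, without looking at $\sfX$.

\begin{proposition}[Coupling of a thinning word]\label{prop:word}
For $w\sim\nu$, the operator $M_w$ is invertible and
\[
  \E\,M_w^{-1}\preceq16\,\sigma^{-2}I .
\]
\end{proposition}

The proof steers a given $v\in V$ to zero by moves along the successive columns of the word. The moves are those of randomized coordinate descent \citep{LL} on a ridge objective, except that a coordinate is set to zero at its last visit. They serve only the analysis and are never computed.

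\begin{proof}
Fix $v\in V$, and choose $\alpha^{(0)}\in\R^p$ with $\sfX\alpha^{(0)}=v$ and $\|\alpha^{(0)}\|\le\|v\|/\sigma$. Run the process of Definition~\ref{def:word} without conditioning. We define vectors $\alpha^{(t)}$ and $\phi_t=\sfX\alpha^{(t)}$ recursively. If the $t$-th letter is $j$, put $z_t=\sfx_j^\top\phi_{t-1}$, and obtain $\alpha^{(t)}$ by subtracting from the $j$-th coordinate of $\alpha^{(t-1)}$ the number
\[
  \delta_t=\begin{cases}
    \alpha_j^{(t-1)}&\text{if $j$ is removed at this step,}\\[2pt]
    \big(\alpha_j^{(t-1)}+z_t\big)/2&\text{otherwise.}
  \end{cases}
\]
The vector $\alpha^{(t)}$ is always supported on the current active set. In particular, $\phi_m=0$.

We first bound $\E\sum_tz_t^2$, using the potential $F_t=\|\alpha^{(t)}\|^2+\|\phi_t\|^2$. Condition on the first $t-1$ steps and suppose that the active set $\mathtt A$ is not yet empty. Abbreviate $\alpha=\alpha^{(t-1)}$ and $g=\sfX^\top\phi_{t-1}$. If the next letter is $j$, then $z_t=g_j$. As $\|\sfx_j\|=1$,
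\[
  F_t-F_{t-1}=-2\delta_t(\alpha_j+g_j)+2\delta_t^2=
  \begin{cases}
    -2\alpha_jg_j&\text{if $j$ is removed,}\\
    -\frac12(\alpha_j+g_j)^2&\text{otherwise.}
  \end{cases}
\]
The conditional expectation of this increment is therefore
\[
  -\frac1{|\mathtt A|}\sum_{j\in\mathtt A}\Big(\tfrac14\alpha_j^2+\tfrac14g_j^2+\tfrac32\alpha_jg_j\Big).
\]
Because $\alpha$ vanishes outside $\mathtt A$, we have $\sum_{j\in\mathtt A}\alpha_jg_j=\|\sfX\alpha\|^2\ge0$. The last display is thus at most $-\frac14$ times the conditional expectation of $z_t^2$. Summing over $t$, and using $F_t\ge0$ and monotone convergence, we find
\begin{equation}\label{eq:energy}
  \E\sum_{t=1}^mz_t^2\le4F_0\le8\,\sigma^{-2}\|v\|^2 .
\end{equation}

We now relate $z$ to $M_w$ on the event $m\le2p$. Put $y_t=\sfx_{j_t}^\top\phi_t$, and pad $y$ and $z$ with zeros to obtain vectors of $\R^{2p}$. Since $\phi_t-\phi_{t-1}$ is a multiple of $\sfx_{j_t}$, we have $\phi_t=\phi_{t-1}+(y_t-z_t)\sfx_{j_t}$. Hence $S_{j_t,t}$ turns a system component $\phi_{t-1}$ and a $t$-th reservoir coordinate $y_t$ into $\phi_t$ and $z_t$, respectively. By induction,
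\[
  U_w(v,y)=(0,z).
\]
As $U_w$ is orthogonal, taking the inner product with $U_w(u,0)$ gives
\begin{equation}\label{eq:dual}
  u^\top v=(Z_wu)^\top z\qquad\text{for all }u\in V.
\end{equation}
Such a $z$ exists for every $v$, so $Z_w$ is injective and $M_w$ is invertible. Now take $u=M_w^{-1}v$ in \eqref{eq:dual}. Then $\|Z_wu\|^2=u^\top v=v^\top M_w^{-1}v$, and the Cauchy--Schwarz inequality gives $v^\top M_w^{-1}v\le\|z\|^2$. Conditioning on $m\le2p$ at most doubles the bound \eqref{eq:energy}, which concludes the proof.
\end{proof}

\begin{remark}[Shuffling is not enough]
Let $G=\sfX^\top\sfX=\frac12(I+\mathbf 1\mathbf 1^\top)$, of size $r\ge2$, so that $\sigma^2=1/2$. For every word $w$ that is a permutation of the columns, \eqref{eq:triangular} gives
\[
  \tr M_w^{-1}=\tr\big((I+L)^\top G^{-1}(I+L)\big)=2\sum_{s=0}^{r-1}\Big(1+\frac s4-\frac{(1+s/2)^2}{r+1}\Big).
\]
This is $r^2/12+\bigO(r)$, whereas Proposition~\ref{prop:word} bounds the expected trace by $32r$.
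\end{remark}

\subsection{Amplifying all directions at once}

The next lemma is an operator form of the averaging argument of \citet{BBHT}. We state it for two projectors, since it is used again in Section~\ref{sec:lower}.

\begin{lemma}[Randomized Grover iterations]\label{lem:grover}
On a finite-dimensional real or complex Hilbert space, let $U$ be unitary and let $\Pi,\Pi'$ be orthogonal projectors. Define
\[
  Q=(2\Pi-I)\,U^*(2\Pi'-I)\,U,\qquad P_k=\Pi'UQ^k|_{\im\Pi}.
\]
If $M=\Pi U^*(I-\Pi')U|_{\im\Pi}$ is invertible, then for every integer $K\ge1$,
\[
  \frac1K\sum_{k=0}^{K-1}P_k^*P_k\preceq\frac34I+\frac1{32K^2}M^{-1}.
\]
\end{lemma}

\begin{proof}
Let $R=U^*(2\Pi'-I)U$. Then $Q^{-1}=R(2\Pi-I)$, so that $(Q+Q^{-1})\Pi=2\Pi R\Pi$, which acts on $\im\Pi$ as $2(I-2M)$. Consequently,
\[
  P_{k+1}+P_{k-1}=2P_k(I-2M),\qquad P_{-1}=P_0 .
\]
Thus $P_k=P_0\,\pi_k(M)$, where the polynomials $\pi_k$ obey the same recurrence with $\pi_{-1}=\pi_0=1$. By induction, $\pi_k(\sin^2\theta)\cos\theta=\cos((2k+1)\theta)$. Since $P_0^*P_0=I-M$, the operator $P_k^*P_k$ acts as $\cos^2((2k+1)\theta)$ on the eigenspace of $M$ with eigenvalue $\sin^2\theta$, $\theta\in(0,\pi/2]$. This vanishes for $\theta=\pi/2$. Otherwise,
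\[
  \frac1K\sum_{k=0}^{K-1}\cos^2((2k+1)\theta)=\frac12+\frac{\sin4K\theta}{4K\sin2\theta}.
\]
If $\theta\le\pi/4$, then $\sin2\theta\ge\sqrt2\sin\theta$. Using $x\le\frac14+x^2$, we bound the last fraction by $\frac14+(32K^2\sin^2\theta)^{-1}$. If $\theta=\pi/2-\vartheta$ with $0<\vartheta<\pi/4$, the fraction equals $-\sin(4K\vartheta)/(4K\sin2\vartheta)$. It is nonpositive when $4K\vartheta\le\pi$. When $4K\vartheta>\pi$, we have $\sin2\vartheta\ge4\vartheta/\pi>1/K$, and the fraction is at most $\frac14$.
\end{proof}

We apply the lemma in the one-particle space $\mathcal H$, to the admissible matrices
\[
  W_{w,k}=U_w\,\big(JU_w^\top JU_w\big)^k .
\]

\begin{proposition}[Contraction of the number of holes]\label{prop:contract}
Let $K\ge2/\sigma$ be an integer. Draw $w\sim\nu$ and $k$ uniformly in $\{0,\dots,K-1\}$, independently. From any state with $h$ holes, $\textsc{Round}(W_{w,k})$ leaves at most $7h/8$ holes in expectation.
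\end{proposition}

\begin{proof}
On $\mathcal H$, we have $J=2\Pi_V-I$. Lemma~\ref{lem:grover} thus applies with $U=U_w$, $\Pi=\Pi'=\Pi_V$ and $M=M_w$. By Proposition~\ref{prop:word}, the block $P=\Pi_VW_{w,k}|_V$ satisfies
\[
  \E\,P^\top P\preceq\Big(\frac34+\frac{16}{32K^2\sigma^2}\Big)I\preceq\frac78I .
\]
We conclude with Lemma~\ref{lem:round}, since $D_\psi$ does not depend on $(w,k)$.
\end{proof}

\subsection{An exact sampling algorithm}

As $\sigma$ is unknown, Algorithm~\ref{alg:main} doubles $K$ until no hole is left.

\begin{algorithm}[ht]
\begin{algorithmic}
  \Require $\sfX\in\R^{n\times p}$ with unit-norm columns, and its rank $r$.
  \State Put the system in the vacuum.
  \State $h\gets r-\textsc{Round}(U_{(1,\dots,p)})$.
  \State $\tau\gets\lceil8\log(4h+4)\rceil$ and $K\gets1$.
  \While{$h>0$} \Comment{One pass of this loop is a \emph{stage}.}
    \For{$i=1,\dots,\tau$}
      \State Draw $w\sim\nu$, and $k$ uniformly in $\{0,\dots,K-1\}$.
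      \State $h\gets h-\textsc{Round}(W_{w,k})$.
    \EndFor
    \State $K\gets2K$.
  \EndWhile
  \Ensure The $n$ system qubits. Measuring them samples $\mathrm{DPP}(\Pi_V)$.
\end{algorithmic}
\caption{Preparation of $\ket V$ by amplified sweeps.}\label{alg:main}
\end{algorithm}

\begin{theorem}[Exact sampling without the determinant]\label{thm:main}
Algorithm~\ref{alg:main} stops almost surely, and its output is exactly $\ket V$. The expected number of swaps, and hence of Clifford loaders, is $\bigO(p\Lambda/\sigma)$. Moreover:
\begin{itemize}
\item[(i)] If $p=r$, it can be run with an expected $\bigO(nr\Lambda/\sigma)$ gates and classical operations, and expected total depth $\bigO(r\Lambda\log(2n)/\sigma)$. In this case, $\Lambda/\sigma\le2/\sqrt a$.
\item[(ii)] For any $p$, it can be run with an expected
\[
  \bigO\big(n+\nnz(\sfX)\log(n+p)\,\Lambda/\sigma\big)
\]
gates and classical operations.
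\end{itemize}
\end{theorem}

The random choices and the measurement outcomes affect only the running time. The output state is the same in every run.

\begin{proof}
By Lemma~\ref{lem:round}, the variable $h$ always equals the number of holes. When it is zero, the state lies in $\F_r(V)$ and is therefore $\ket V$.

Condition on the outcome of the first round, which fixes the initial number of holes $h_1$ and the value of $\tau$. Let $K_0$ be the smallest power of two with $K_0\ge2/\sigma$, so that $K_0<4/\sigma$. A stage with $K\ge K_0$ starts with at most $h_1$ holes. By Proposition~\ref{prop:contract}, whatever the past, it ends with at most
\[
  (7/8)^\tau h_1\le e^{-\tau/8}h_1\le1/4
\]
holes in expectation. It is thus the last stage with probability at least $3/4$. For $i\ge1$, the stage with $K=2^iK_0$ is consequently reached with probability at most $4^{-i}$. This proves termination, and shows that the sum of the values of $K$ over all executed stages has expectation at most
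\begin{equation}\label{eq:sumK}
  2K_0+\sum_{i\ge1}4^{-i}\,2^iK_0=3K_0<12/\sigma .
\end{equation}
A round with parameter $K$ contains fewer than $2K$ sweeps, each made of at most $2p$ swaps. The expected number of swaps is therefore at most $p+48p\,\E[\tau]/\sigma$. By Jensen's inequality, $\E\,\tau\le1+8\log(4\,\E h_1+4)$. This is $\bigO(\Lambda)$, because $h_1\le r$ and, when $p=r$, Lemma~\ref{lem:first} applies.

For (i), we have $d=n+2r\le3n$. By Lemma~\ref{lem:circuits}(a), each swap takes $\bigO(n)$ gates and depth $\bigO(\log(2n))$, which dominates the cost of the other operations. With $x=\log(4\sigma^2/a)\ge0$, we also have
\[
  \Lambda\le\log(2+x)\le\log2+x/2\le e^{x/2}=2\sigma/\sqrt a .
\]

For (ii), each letter occurs twice on average in the unconditioned thinning word, hence at most four times on average under $\nu$. Also, $p\le\nnz(\sfX)$. By Lemma~\ref{lem:circuits}(c), given the past, a round with parameter $K$ has expected cost $\bigO(K\nnz(\sfX)\log d)$. We sum over the rounds with \eqref{eq:sumK}, and add $\bigO(d)$ gates for the final change of encoding.
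\end{proof}

\begin{example}[Wheel graph]\label{ex:wheel}
Join a hub to all nodes of a cycle of length $r\ge3$, and let $X$ be the edge-vertex incidence matrix without the column of the hub. Graphs with a hub are the favourable case for the estimation of $a$ in \citet[Section~4.2.3]{FB}. Here $\sfX^\top\sfX=I-A/3$, where $A$ is the adjacency matrix of the cycle, so $\sigma^2=1/3$. Fischer's inequality, applied to consecutive pairs of nodes, gives $a\le(8/9)^{\lfloor r/2\rfloor}$. Thus $r/\sqrt a$ is exponential in $r$, while Algorithm~\ref{alg:main} uses $\bigO(r\log r)$ loaders.
\end{example}

\section{How many loaders are necessary}\label{sec:lower}

In this section, $p=r$ and the input is available only through the oracle
\[
  \mathsf O_{\sfX}=\ket0\bra0\otimes\Id+\sum_{j=1}^r\ket j\bra j\otimes\Cl(\sfx_j).
\]
Between calls, an algorithm may apply any operation that does not depend on $\sfX$, on any number of qubits. The quantum part of the sampler of \citet{FB} fits this model. So does Algorithm~\ref{alg:main}, by Lemma~\ref{lem:circuits}(b). Algorithms that read the entries of $\sfX$, such as QR, do not.

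\subsection{A lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\ge2$, $n\ge3r/2$ and $\sigma\in(0,1]$. Suppose that, for every $\sfX\in\R^{n\times r}$ with unit-norm columns and smallest singular value $\sigma$, an algorithm outputs a set whose law is within total variation distance $1/6$ of \eqref{eq:dpp}. Then, on one of these inputs, its expected number of calls to $\mathsf O_\sfX$ is $\Omega(r/\sigma)$.
\end{theorem}

\begin{proof}
Let $s=\lfloor r/2\rfloor$ and define $\varepsilon\in(0,\pi/2]$ by $\cos\varepsilon=1-\sigma^2$. Let $e_1,\dots,e_n$ be the standard basis. For $\zeta\in\{0,1\}^s$, let $\sfX^\zeta$ have columns
\[
  \sfx_i=\cos\varepsilon\;e_{s+i}+\sin\varepsilon\;e_{i+r\zeta_i}\quad(i\le s),\qquad \sfx_i=e_i\quad(s<i\le r).
\]
Its Gram matrix has smallest eigenvalue $1-\cos\varepsilon=\sigma^2$. Its range is a coordinate subspace, so the DPP is concentrated on a single set, and this set determines $\zeta$. Write $\zeta^i$ for $\zeta$ with bit $i$ flipped. The oracles for $\zeta$ and $\zeta^i$ differ only on the index $i$. Since $\|\Cl(v)\|=\|v\|$, their difference has norm $\sqrt2\sin\varepsilon\le2\sigma$.

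Suppose that the expected number of calls is at most $q$ on all these inputs. Abort any run that attempts more than $6q$ calls. By Markov's inequality, we still recover $\zeta$ with probability at least $2/3$. After deferring measurements and padding with calls on the index $0$, the algorithm alternates isometries that do not depend on $\zeta$ with $\lfloor6q\rfloor$ oracle calls. Let $\psi_\zeta$ be its current state, and set
\[
  \Phi=2^{-s}\sum_\zeta\sum_{i=1}^s|\langle\psi_\zeta,\psi_{\zeta^i}\rangle| .
\]
Initially, $\Phi=s$. Two states that give the same event probabilities at least $2/3$ and at most $1/3$ have overlap at most $2\sqrt2/3$. At the end, we thus have $\Phi\le2\sqrt2\,s/3$.

The isometries leave $\Phi$ unchanged. If $\Pi_i$ projects onto the index $i$, a call changes the term $(\zeta,i)$ by at most
\[
  2\sigma\|\Pi_i\psi_\zeta\|\,\|\Pi_i\psi_{\zeta^i}\|\le\sigma\big(\|\Pi_i\psi_\zeta\|^2+\|\Pi_i\psi_{\zeta^i}\|^2\big).
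\]
Since $\sum_i\|\Pi_i\psi_\zeta\|^2\le1$, it changes $\Phi$ by at most $2\sigma$. Hence $12q\sigma\ge(1-2\sqrt2/3)\,s$.
\end{proof}

\subsection{Attaining the bound with a coherent index}

Algorithm~\ref{alg:main} always calls the oracle on a classical index. A superposed index is more expensive in gates, because a single call then involves all the columns, but it closes the gap in the number of calls.

\begin{proposition}\label{prop:coherent}
Given $\sigma$, one can prepare $\ket V$ exactly with an expected $\bigO(r/\sigma)$ calls to $\mathsf O_\sfX$. For $r\ge2$ and $n\ge3r/2$, the query complexities of sampling and of state preparation are therefore both $\Theta(r/\sigma)$.
\end{proposition}

\begin{proof}
Use a single reservoir mode $b_1$ and an index register, with uniform state $\ket u=r^{-1/2}\sum_{j=1}^r\ket j$. Suppose that the system has $h\ge1$ holes. The operators
\[
  U=\sum_{j=1}^r\ket j\bra j\otimes\Gamma(S_{j,1}),\qquad\Pi=\ket u\bra u\otimes N_{n+1},\qquad\Pi'=I\otimes N_{n+1}
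\]
preserve $\mathbb C^r\otimes\F_{r-h+1}(V\oplus\R b_1)$, and we restrict them to this space. The range of $\Pi$ consists of the vectors $\Psi=\ket u\otimes\psi\otimes\ket1$ with $\psi\in\F_{r-h}(V)$. For a unit vector $\psi$, \eqref{eq:Gamma} gives
\[
  \|(I-\Pi')U\Psi\|^2=\|c^*(b_1)U\Psi\|^2=\frac1r\sum_{j=1}^r\|c^*(\sfx_j)\psi\|^2=\frac{\tr(D_\psi\sfX\sfX^\top)}r\ge\frac{h\sigma^2}r .
\]
Apply Lemma~\ref{lem:grover} with $K=\lceil\sigma^{-1}\sqrt{r/h}\,\rceil$. For a uniform $k<K$, apply $UQ^k$ and measure the reservoir and the index. With probability at least $1/4-1/32$, the reservoir is empty and $h-1$ holes remain. Otherwise, $h$ holes remain and we try again. Each attempt takes $\bigO(K)$ calls by Lemma~\ref{lem:circuits}(b). The expected total is $\bigO\big(\sigma^{-1}\sum_{h=1}^r\sqrt{r/h}\big)=\bigO(r/\sigma)$.
\end{proof}

\section{Example: superpositions of spanning trees}\label{sec:trees}

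Consider a simple connected graph with $n$ edges, $r+1$ nodes and weights $\gamma_e>0$. Orient its edges, let $B$ be the edge-vertex incidence matrix, and let $B_{:\widehat\varrho}$ be $B$ without the column of a root $\varrho$. For $X=\Diag(\gamma)^{1/2}B_{:\widehat\varrho}$ and $V=\im X$, formula \eqref{eq:state} becomes a sum over spanning trees,
\begin{equation}\label{eq:signed}
  \ket V\propto\sum_{\mathtt T}\det(B_{\mathtt T\widehat\varrho})\prod_{e\in\mathtt T}\sqrt{\gamma_e}\;\ket{\mathtt T},\qquad\det(B_{\mathtt T\widehat\varrho})=\pm1 .
\end{equation}
Bottlenecks or uneven weights can make the normalized incidence matrix arbitrarily ill-conditioned. We avoid this by running Algorithm~\ref{alg:main} on another family of vectors.

\begin{theorem}[Spanning tree states]\label{thm:trees}
For every such graph, the unit vector proportional to
\[
  \sum_{\mathtt T\ \mathrm{spanning\ tree}}\ \prod_{e\in\mathtt T}\sqrt{\gamma_e}\;\ket{\mathtt T}
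\]
can be prepared exactly with an expected $\tO(n)$ gates and classical operations. The bound does not depend on the weights.
\end{theorem}

Every edge belongs to some spanning tree, so every qubit must be acted upon and at least $n/2$ gates are needed. The theorem is trivial when the graph is a tree, and we now assume $n>r$.

\subsection{A well-conditioned family of cycles}

Given a spanning tree $\mathtt T_0$, the stretch of an edge $e$ is $\st(e)=\gamma_e\sum_f1/\gamma_f$, where $f$ ranges over the path of $\mathtt T_0$ joining the endpoints of $e$. We use the theorem of \citet{AN}, in the form stated in \citet[Theorem~2.11]{KOSZ}: in time $\bigO(n\log n\log\log n)$, one can find $\mathtt T_0$ with
\begin{equation}\label{eq:stretch}
  \sum_e\st(e)=\bigO(n\log n\log\log n).
\end{equation}
The target state does not depend on the orientation, so we orient the edges of $\mathtt T_0$ towards $\varrho$.

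For $e\notin\mathtt T_0$, let $\chi_e\in\{0,\pm1\}^n$ be the unit circulation around the cycle of $\mathtt T_0\cup\{e\}$, with entry $1$ on $e$. Define
\[
  y_e=\sqrt{\gamma_e}\,\Diag(\gamma)^{-1/2}\chi_e,\qquad\text{so that}\quad X^\top y_e=0,\quad\|y_e\|^2=1+\st(e).
\]
Restricted to the edges outside $\mathtt T_0$, these $n-r$ vectors form an identity matrix. They are therefore a basis of $V^\perp$, and all eigenvalues of their Gram matrix are at least $1$. Equivalently,
\begin{equation}\label{eq:frame}
  \sum_{e\notin\mathtt T_0}y_ey_e^\top\succeq\Pi_{V^\perp}.
\end{equation}

\subsection{Making the cycles sparse}

The cycles may be long. \citet{KOSZ} deal with this using a data structure. We need an orthogonal transformation, and use weighted Haar bases along the tree.

\begin{lemma}\label{lem:haar}
There is a product $O$ of fewer than $n$ Givens rotations such that each $O^\top y_e$ has $\bigO(\log^2n)$ nonzero entries. The rotations and all these entries can be computed in $\bigO(n\log^2n)$ operations.
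\end{lemma}

\begin{proof}
The heavy-path decomposition \citep{ST} partitions the edges of $\mathtt T_0$, in linear time, into paths directed towards $\varrho$. Any path of $\mathtt T_0$ is a disjoint union of $\bigO(\log n)$ intervals of these paths, and they can be listed in time $\bigO(\log n)$. For an interval $\mathtt I$, let $\xi_{\mathtt I}\in\R^n$ have entries $\gamma_f^{-1/2}$ for $f\in\mathtt I$ and zero elsewhere. The sign of $\chi_e$ is constant on each interval of its cycle. Hence $y_e$ is a coordinate vector plus $\bigO(\log n)$ terms of the form $\pm\sqrt{\gamma_e}\,\xi_{\mathtt I}$.

Halve each path of the partition recursively, down to single edges. For each split $\mathtt I=\mathtt I'\cup\mathtt I''$, let $\eta_{\mathtt I}$ be a unit vector in the span of $\xi_{\mathtt I'}$ and $\xi_{\mathtt I''}$ that is orthogonal to $\xi_{\mathtt I}$. Start from the standard basis and process the splits from the bottom up, replacing
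\[
  \Big(\frac{\xi_{\mathtt I'}}{\|\xi_{\mathtt I'}\|},\frac{\xi_{\mathtt I''}}{\|\xi_{\mathtt I''}\|}\Big)\quad\text{by}\quad\Big(\frac{\xi_{\mathtt I}}{\|\xi_{\mathtt I}\|},\eta_{\mathtt I}\Big).
\]
For a suitable sign of $\eta_{\mathtt I}$, this multiplies the basis matrix on the right by a Givens rotation. There are fewer than $n$ splits, and we let $O$ be the final basis matrix. Its columns are the $\eta_{\mathtt I}$, one vector for each path of the partition, and the coordinate vectors outside $\mathtt T_0$.

Now let $\mathtt I_0$ be any interval of one of the paths. We have $\eta_{\mathtt I}^\top\xi_{\mathtt I_0}=0$ whenever $\mathtt I\subseteq\mathtt I_0$ or $\mathtt I\cap\mathtt I_0=\emptyset$. This leaves at most two intervals $\mathtt I$ at each level of the recursion, so $O^\top\xi_{\mathtt I_0}$ has $\bigO(\log n)$ nonzero entries. Each is computed in constant time from the prefix sums of $1/\gamma_f$ along the path. Adding the $\bigO(\log n)$ terms of each $y_e$ proves the lemma.
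\end{proof}

\subsection{Preparing the state}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Let $\mathsf Y$ be the matrix that contains $\lceil\|y_e\|^2\rceil$ copies of the unit column $O^\top y_e/\|y_e\|$, for each $e\notin\mathtt T_0$. Its range is $O^\top V^\perp$, of known dimension $n-r$. By \eqref{eq:frame}, $\mathsf Y\mathsf Y^\top$ dominates the projector onto that range, so $\sigma=1$ for $\mathsf Y$. By \eqref{eq:stretch} and Lemma~\ref{lem:haar}, $\mathsf Y$ has $\bigO(n\log n\log\log n)$ columns, with $\bigO(\log^2n)$ nonzero entries each. Theorem~\ref{thm:main}(ii) thus prepares $\ket{O^\top V^\perp}$ at expected cost $\bigO(n\log^5n\log\log n)$. Applying $\Gamma(O)$ gives $\ket{V^\perp}$, and takes $\bigO(n\log n)$ gates by Lemma~\ref{lem:circuits}(c).

Next, we exchange particles and holes. The unitary $\Xi=\prod_{i=1}^n(c_i+c_i^*)$ is a tensor product of single-qubit gates, and the CAR give $\Xi\,c^*(v)\,\Xi^*=(-1)^{n-1}c(v)$. For any subspace $E$, the state $\ket E$ is, up to a scalar, the only vector annihilated by $c^*(v)$ for all $v\in E$ and by $c(v)$ for all $v\in E^\perp$. Indeed, this is clear for coordinate subspaces, and \eqref{eq:Gamma} extends it to all subspaces. It follows that $\Xi\ket{V^\perp}=\ket V$.

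It remains to cancel the signs in \eqref{eq:signed}. Lemma~\ref{lem:sign} provides a Boolean circuit of size $\tO(n)$ that computes $\det B_{\mathtt T\widehat\varrho}$ from $\mathtt T$. We run it reversibly on work qubits, apply the sign as a phase, and undo the computation \citep{Bennett}.
\end{proof}

\section{Conclusion}

Sampling a projection DPP without orthogonalization does not require paying for the Gram determinant. By keeping the particles already placed in the column space, and amplifying in the one-particle space, we obtained an exact sampler whose cost is governed by the smallest singular value. Its number of loaders is optimal in the black-box model up to a logarithmic factor. Combined with low-stretch trees, it prepares the spanning tree state of any weighted graph in nearly linear time.

Several questions remain. We do not know whether the factor $\Lambda$ is necessary when the loaders are addressed classically, or whether the same cost can be reached with a reservoir of $\bigO(\log n)$ qubits. Our analysis also assumes ideal gates, whereas noise may move particles out of $V$ without this being seen in the reservoir. Finally, it would be interesting to find other structured DPPs whose subspace, like the cycle space of a graph, has a well-conditioned spanning family that is cheap to load.

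\appendix

\section{Circuits for the swaps}

\begin{lemma}\label{lem:circuits}
On $d$ modes, the following hold.
\begin{itemize}
\item[(a)] $\Gamma(S_{j,t})$ is a product of two Clifford loaders and two layers of single-qubit gates. It thus takes $\bigO(d)$ gates and depth $\bigO(\log d)$.
\item[(b)] The operator $\sum_j\ket j\bra j\otimes\Gamma(S_{j,t})$ can be applied with four calls to $\mathsf O_\sfX$ and gates that do not depend on $\sfX$.
\item[(c)] After a change of encoding that costs $\bigO(d)$ gates, $\Gamma(S_{j,t})$ takes $\bigO(\nnz(\sfx_j)\log d)$ gates. In the same encoding, $\bigO(\log d)$ gates suffice to apply $\Gamma$ of a Givens rotation, to apply $\Id-2N_i$, and to flip or measure one occupation number.
\end{itemize}
In (a) and (c), the circuit is found in a number of classical operations proportional to its size.
\end{lemma}

\begin{proof}
Let $u=(\sfx_j-b_t)/\sqrt2$, so that $S_{j,t}=I-2uu^\top$. From \eqref{eq:Gamma} and the CAR,
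\begin{equation}\label{eq:reflection}
  \Gamma(S_{j,t})=\Id-2c^*(u)c(u)=\Cl(u)\,\big(c^*(u)-c(u)\big).
\end{equation}

(a) The layer of phase gates $\Delta=\Diag(1,\rmi)^{\otimes d}$ satisfies $\Delta\,\Cl(u)\Delta^*=\rmi(c^*(u)-c(u))$. Hence $\Gamma(S_{j,t})=-\rmi\,\Cl(u)\Delta\,\Cl(u)\Delta^*$.

(b) By (a), it is enough to apply $\Cl(u)$ with two calls. The loaders $\Cl(\sfx_j)$ and $\Cl(b_t)$ anticommute, so $H=\rmi\,\Cl(\sfx_j)\Cl(b_t)$ is a Hermitian unitary, and
\[
  \Cl(u)=-e^{\rmi\pi H/4}\,\Cl(b_t).
\]
A controlled $H$ between two Hadamard gates writes the eigenvalue $\pm1$ of $H$ on a work qubit. We apply the corresponding phase $e^{\pm\rmi\pi/4}$ and erase the work qubit in the same way. Each controlled $H$ takes one call, in which the oracle receives the index $0$ when the control is off. All these steps are coherent in $j$.

(c) We use the encoding of \citet{BK}. Let $\ell(k)$ be the largest power of two dividing $k$. Qubit $k$ stores the parity of the occupation numbers of the modes in $(k-\ell(k),k]$. This encoding is reached by applying, for $k=1,2,\dots$ in order, a controlled-NOT from $k$ to $k+\ell(k)$ whenever $k+\ell(k)\le d$. Each occupation number enters $\bigO(\log d)$ stored bits, and the parity of any initial segment of modes is a sum of $\bigO(\log d)$ stored bits. Therefore the flip of an occupation number and the operators
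\[
  \Id-2N_i,\qquad f_i=c_i+c_i^*,\qquad f_i'=\rmi(c_i^*-c_i)=\rmi f_i(\Id-2N_i)
\]
are all Pauli strings of weight $\bigO(\log d)$. Such a string can be applied, measured or exponentiated with $\bigO(\log d)$ gates. The image under $\Gamma$ of a Givens rotation of angle $\theta$ between modes $i$ and $k$ is
\[
  e^{\theta(c_k^*c_i-c_i^*c_k)}=e^{\theta f_kf_i/2}\,e^{\theta f_k'f_i'/2},
\]
and so has the same cost. Finally, $u$ has $\nnz(\sfx_j)+1$ nonzero entries. Eliminating those of $\sfx_j$ one at a time gives a product $W$ of $\nnz(\sfx_j)$ Givens rotations with $Wb_t=u$. By \eqref{eq:reflection}, $\Gamma(S_{j,t})=\Gamma(W)(\Id-2N_{n+t})\Gamma(W)^*$.
\end{proof}

\section{The sign of a spanning tree}

\begin{lemma}\label{lem:sign}
Given an oriented connected graph with $n$ edges and a root $\varrho$, one can build in time $\tO(n)$ a Boolean circuit of size $\tO(n)$ that maps the indicator vector of any spanning tree $\mathtt T$ to $\det B_{\mathtt T\widehat\varrho}$.
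\end{lemma}

\begin{proof}
For $e\in\mathtt T$, let $\kappa(e)$ be the endpoint of $e$ that is farther from $\varrho$ in $\mathtt T$. By induction from the leaves, $\kappa$ is the only bijection from $\mathtt T$ to the non-root nodes that sends each edge to one of its endpoints. The Leibniz formula thus reduces to
\begin{equation}\label{eq:leibniz}
  \det B_{\mathtt T\widehat\varrho}=\operatorname{sgn}(\kappa)\prod_{e\in\mathtt T}B_{e,\kappa(e)},
\end{equation}
where the signature refers to the increasing orders on edges and nodes.

We use two primitives on $\bigO(n)$ records of $\bigO(\log n)$ bits. The first is sorting, for which the network of \citet{Batcher} has size $\tO(n)$. The second is a batch of $\bigO(n)$ lookups in a table of length $\bigO(n)$. To implement it, sort the table entries and the requests together by address, with each entry ahead of its requests. Then copy each entry along its run of equal addresses, by shifts of lengths $1,2,4,\dots$, and sort back to the original order. This also has size $\tO(n)$.

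We compute $\kappa$ by the Euler tour technique \citep{TV}, extended to all edges as in \citet{Bernardi}. Replace each edge of the graph by two opposite arcs, and fix a cyclic order on the arcs leaving each node. If the edge $\{u,v\}$ is not in $\mathtt T$, the successor of the arc $(u,v)$ is the next arc leaving $u$. If it is in $\mathtt T$, the successor is the arc that follows $(v,u)$ among those leaving $v$. Each successor depends on one input bit. The resulting permutation is a single cycle: it is the walk around $\mathtt T$, with the other arcs inserted as they are passed. Cut this cycle just before a fixed arc leaving $\varrho$. The position of every arc in the resulting list is found by $\bigO(\log n)$ rounds of pointer doubling, each of which is a batch of lookups. Since the walk starts at $\varrho$, the earlier of the two arcs of an edge $e\in\mathtt T$ points to $\kappa(e)$.

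The product in \eqref{eq:leibniz} is now a parity of at most $n$ bits. To get the signature, first sort so that the $r$ records $(e,\kappa(e))$, $e\in\mathtt T$, come first, in increasing order of $e$. Then sort these $r$ records by $\kappa(e)$, and take the parity of the number of comparators that exchange their inputs.
\end{proof}

\end{document}
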